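# LAGRANGE MULTIPLIERS SELECTED BY THE STABLE GRADIENT-PROJECTION METHOD AT SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

We consider the stable gradient-projection method, in which the constraint residual decays as $e^{-\tau t}$, near a Kuhn–Tucker point where the constraint gradients are linearly dependent. We ask which of the infinitely many multipliers the method selects. For smooth problems satisfying a second-order sufficient condition, and for $\tau$ below an explicit threshold, the answer is a multiplier at which $\tau/2$ is an eigenvalue of the reduced Hessian of the Lagrangian. This is proved for the flow and its Euler discretization with a small step, started in small cones around regular directions. Under 2-regularity it is also proved for almost every trajectory that converges to the point. If the rank drops by one and the singularity is a nondegenerate saddle, then almost every nearby trajectory converges and $\tau/2$ is the smallest eigenvalue, so that the limit multiplier is not critical. For any rank deficiency $k$, a method with $k+1$ copies of the variables reaches a second-order sufficient multiplier from almost all points of suitable cones, provided that one exists and that no combination of the constraints vanishes to second order. A consequence for the barrier-projection method is given.

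KEY WORDS: nonlinear programming, degenerate constraints, gradient-projection method, space transformation, critical Lagrange multiplier, second-order sufficient condition, barrier-projection method

## 1 INTRODUCTION

The stable gradient-projection and barrier-projection methods of Evtushenko and Zhadan [5] have no dual iterate. Their multiplier is a function $u(x)$, chosen so that the residual $g(x(t))$ equals $g(x_0)e^{-\tau t}$. The convergence theorems of [5] assume that the constraint gradients are independent at the solution. The methods themselves need this only at the current point, and a trajectory with an infeasible start never becomes feasible. Such a trajectory can therefore approach a singular solution, where the multipliers fill an affine subspace and $u(x)$ is undefined. Does $u(x(t))$ have a limit, and what determines it?

The answer matters because the multipliers at a singular solution are not equally useful. A multiplier is called *critical* if the corresponding reduced Hessian of the Lagrangian is singular. Stabilized sequential quadratic programming and the method of multipliers converge fast without a constraint qualification when they start near the solution and a noncritical multiplier [10, 13]. The difficulty is to obtain such a start. Newton-type methods are typically attracted to critical multipliers [12, 14], and for Newton's method this attraction has been proved under additional assumptions [11, 15].

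The flow studied here also appears in [20] and, under other names, in [6, 7, 17]. The convergence theorems that we know for it assume full rank at the limit. Our results differ from this earlier work in four respects.

1. The rank drops at the limit. Under a second-order condition and for $\tau$ below a threshold, the method then drives an eigenvalue of the reduced Hessian to exactly $\tau/2$. We prove this on cones of starting points (Theorem 3.1), and for almost every convergent trajectory with bounded multipliers (Theorem 3.2).

2. At a nondegenerate saddle singularity of corank one, this is the smallest eigenvalue for almost every starting point in a full neighborhood (Theorem 2.1). A second-order sufficient multiplier is thus found without any dual starting point.

3. In any corank, a second-order sufficient multiplier is found by running coupled copies of the variables from suitably scattered starting points. We assume that such a multiplier exists and that no combination of the constraints vanishes to second order (Theorem 5.1).

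4. Under strict complementarity and second-order sufficiency, and for small $\tau$, almost every convergent barrier-projection trajectory with bounded multipliers selects a multiplier with complementarity margin at least $\tau$ (Theorem 6.1).

The main tool is a space transformation that depends on time. In the limit it turns the stable method into the classical gradient-projection method on an intersection of quadrics. Cones of starting points around regular directions come from the theory of Newton's method at singular roots [8, 11]. The use of copies is suggested by the Burer–Monteiro factorization [3].

## 2 STABLE GRADIENT-PROJECTION METHOD AT A SINGULAR SOLUTION

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be infinitely differentiable. Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ g(x)=0, \tag{1}$$

with Lagrangian $L(x,u)=f(x)+u^\top g(x)$. A point $x$, feasible or not, is *regular* if $g_x(x)$ has rank $m$. For a matrix $P$ of full row rank put $P^+=P^\top(PP^\top)^{-1}$ and $\pi[P]=I-P^+P$.

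Fix $\tau>0$ and denote $\sigma=\tau/2$. At regular points define $u(x)$ and $V(x)$ by

$$V=L_x(x,u(x)),\quad g_xV=\tau g,\qquad\text{so that}\quad V=\pi[g_x]f_x+\tau g_x^+g. \tag{2}$$

The method of [5] and its discrete version are

$$\frac{dx}{dt}=-V(x),\qquad x(0)=x_0, \tag{3}$$

$$x_{j+1}=x_j-hV(x_j). \tag{4}$$

Both processes are defined only while they stay among the regular points. Along (3),

$$g(x(t))=g(x_0)e^{-\tau t}. \tag{5}$$

Throughout, $x_*$ is a feasible point such that

$$U=\{u:L_x(x_*,u)=0\}\ne\emptyset,\qquad k=m-\operatorname{rank}g_x(x_*)\ge1 .$$

Let $K=\ker g_x(x_*)$. For $u\in U$, the *reduced Hessian* $H(u)$ is the symmetric operator on $K$ with quadratic form $z^\top L_{xx}(x_*,u)z$. The multipliers that satisfy the second-order sufficient condition with margin $\sigma$ form the set

$$U_\sigma=\{u\in U:H(u)\succeq\sigma I\}.$$

The field $V$ is unchanged if we multiply $g$ by an orthogonal matrix, or add a constant and a linear combination of the constraints to $f$. These operations change $u(x)$ and $U$ by one and the same affine map. We may therefore assume that

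$$x_*=0,\qquad f(0)=0,\qquad f_x(0)=0,\qquad g=[g_1,g_2],$$

where $G=(g_1)_x(0)$ has full row rank $m-k$ and $(g_2)_x(0)=0$. If $k=m$, then $g_1$ is absent. Writing $u=[u_1,u_2]$, we have $U=\{u:u_1=0\}$. Put

$$A=f_{xx}(0),\qquad q(z)=\tfrac12(g_2)_{xx}(0)[z,z],\qquad Q=q|_K .$$

Then

$$z^\top H(u)z=z^\top Az+2u_2^\top Q(z),\qquad z\in K,\ u\in U. \tag{6}$$

Let $B$ be the set of regular values of $Q:K\to\mathbb R^k$. By Sard's theorem its complement is a null set. The set $B$ is invariant under positive scaling and does not contain $0$. Define

$$N=\{z\in K:\|z\|=1,\ Q(z)=0\},\qquad \lambda_*=\min_{z\in N}z^\top Az,$$

with $\lambda_*=+\infty$ if $N$ is empty. By (6), $\lambda_*\ge\lambda_{\min}(H(u))$ for every $u\in U$. Hence the usual second-order sufficient condition implies $\lambda_*>0$.

Below, $c$ and $M$ denote positive constants that may change from line to line. If $\lambda_*>0$, then $\frac12z^\top Az+M(\|Gz\|^2+\|q(z)\|)$ is positive on the unit sphere for large $M$. Taylor's formula then gives

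$$c\|x\|^2\le f(x)+M\big(\|g_1(x)\|^2+\|g_2(x)\|\big) \tag{7}$$

near the origin. In particular, $x_*$ is a strict local solution.

We use two conditions. The second is the 2-regularity condition of [2].

$\mathbf C_1$. *The inequality $0<\tau<2\lambda_*$ holds.*

$\mathbf C_2$. *The derivative $Q_z(z):K\to\mathbb R^k$ is onto for every $z\in N$.*

**Definition 1.** *A trajectory of (3) selects the multiplier $u_*\in U$ if it exists for all $t\ge0$ and there is $z_*\in K$, with $Q(z_*)\ne0$ and $Q_z(z_*)$ onto, such that*

$$e^{\sigma t}(x(t)-x_*)\to z_*,\qquad u(x(t))\to u_*,\qquad H(u_*)z_*=\frac\tau2\,z_*. \tag{8}$$

*For (4) the definition is the same, with $(1-h\sigma)^{-j}$ in place of $e^{\sigma t}$.*

As an example take $n=2$, $f=\|x\|^2/2$ and $g=x^1x^2$. The eigenvalues of $H(u)$ are $1\pm u$, the critical multipliers are $\pm1$, and $\lambda_*=1$. We have $u(x)=(\tau-2)x^1x^2/\|x\|^2$, and $(x^1)^2-(x^2)^2$ is proportional to $e^{-2t}$ along (3). If $\tau<2$, every infeasible trajectory selects

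$$u_*=-(1-\tau/2)\operatorname{sign}g(x_0).$$

If $\tau>2$, then $u(x(t))\to0$ for almost all $x_0$, and $\tau/2$ is not an eigenvalue of $H(0)$. Thus the threshold in $\mathbf C_1$ cannot be increased.

**Lemma 2.1.** *If a trajectory of (3) selects $u_*\in U_\sigma$, then $u_*$ minimizes $L(x_0,u)$ over $u\in U_\sigma$.*

*Proof.* From (5) and (8) we get $Q(z_*)=g_2(x_0)$. For $u\in U_\sigma$, formula (6) gives

$$0\le z_*^\top(H(u)-\sigma I)z_*=z_*^\top(H(u)-H(u_*))z_*=2\,[L(x_0,u)-L(x_0,u_*)].\qquad\square$$

**Theorem 2.1.** *Let $k=1$, let the form $Q$ be nondegenerate and indefinite on $K$, and let $\lambda_*>0$. For every $\tau>0$ there is a neighborhood of $x_*$ such that, for almost every $x_0$ in it, the following statements hold.*

*(a) The trajectory of (3) exists for all $t\ge0$ and converges to $x_*$.*

*(b) Under $\mathbf C_1$ it selects a multiplier $u_*$ with*

$$\lambda_{\min}(H(u_*))=\tau/2 .$$

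*This multiplier is the unique minimizer of $L(x_0,\cdot)$ on $U_\sigma$.*

*(c) Under $\mathbf C_1$ the iterations (4) select the same multiplier for all sufficiently small $h>0$. The bound on $h$ depends on $x_0$.*

We prove this theorem in Section 4, after treating arbitrary $k$.

## 3 SPACE TRANSFORMATION

We substitute $x=sz$, where $s$ is a scalar, and put

$$\tilde f(s,z)=s^{-2}f(sz),\qquad \tilde g(s,z)=[\,s^{-1}g_1(sz),\ s^{-2}g_2(sz)\,].$$

These functions extend smoothly to $s=0$, where they equal $\frac12z^\top Az$ and

$$\psi(z)=[Gz,\ q(z)].$$

Let $\Omega$ be the open set of pairs $[s,z]$ at which $\tilde g_z$ has rank $m$. For $z\in K$, the pair $[0,z]$ lies in $\Omega$ if and only if $Q_z(z)$ is onto.

Applying (2) to $\tilde f(s,\cdot)$ and $\tilde g(s,\cdot)$, we obtain smooth functions $\tilde V$ and $\tilde u$ on $\Omega$. For $s>0$, the point $sz$ is regular if and only if $[s,z]\in\Omega$. Substitution in (2) shows that

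$$V(sz)=s\tilde V(s,z),\qquad u(sz)=[\,s\tilde u_1(s,z),\ \tilde u_2(s,z)\,]. \tag{9}$$

Denote $W=\tilde V-\sigma z$. For any representation $x_0=s_0z_0$ with $s_0>0$, the processes (3) and (4), the latter with $h\sigma<1$, become

$$\dot s=-\sigma s,\qquad \dot z=-W(s,z), \tag{10}$$

$$s_{j+1}=(1-h\sigma)s_j,\qquad z_{j+1}=z_j-\alpha W(s_j,z_j),\qquad \alpha=\frac h{1-h\sigma}. \tag{11}$$

The next identity is the source of the eigenvalue $\tau/2$.

**Lemma 3.1.** *Let $\varphi(z)=\frac12z^\top(A-\sigma I)z$ and $p=\pi[\psi_z]\varphi_z$. If $[0,z]\in\Omega$, then*

$$W(0,z)=p(z)+\sigma\psi_z^+(z)[Gz,0],\qquad GW(0,z)=\sigma Gz. \tag{12}$$

*Proof.* By homogeneity $\psi_zz=[Gz,2q]$, so that $\tau\psi=\sigma\psi_zz+\sigma[Gz,0]$. With $\pi=\pi[\psi_z]$ we obtain

$$\tilde V(0,z)=\pi Az+\sigma(I-\pi)z+\sigma\psi_z^+[Gz,0].$$

Subtracting $\sigma z$ gives the first equality. The second follows from $\psi_zp=0$ and $\psi_z\psi_z^+=I$. $\square$

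Thus, for $s=0$ and $z\in K$, system (10) is the classical gradient-projection method for $\varphi$ on a level set of $Q$. We need its convergence in the presence of decaying errors. The argument follows the Łojasiewicz technique of [1, 9], and also accounts for the drift of the iterates across the level sets.

**Lemma 3.2.** *Let $\varphi$ and $\psi$ be any scalar and vector polynomials of degree at most two. Let $\psi_z$ have full row rank on a compact set $S$, and let $p=\pi[\psi_z]\varphi_z$. Then every curve in $S$ with $\dot z=-p(z)+O(e^{-ct})$ converges to a zero of $p$. There is $\alpha_*>0$, depending only on $\varphi,\psi,S$, such that the same holds for every sequence in $S$ with*

$$z_{j+1}=z_j-\alpha p(z_j)+O(e^{-cj}),\qquad 0<\alpha<\alpha_* .$$

*Proof.* Write $p=\varphi_z+\psi_z^\top\omega(z)$ and $\epsilon_j=e^{-cj/2}$. The subscript $j$ on a function denotes its value at $z_j$. Since $\varphi_z^\top p=\|p\|^2$ and $\psi_zp=0$,

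$$\big|\varphi_{j+1}-\varphi_j+\alpha\|p_j\|^2\big|+\|\psi_{j+1}-\psi_j\|\le M\alpha^2\|p_j\|^2+O(\epsilon_j^2), \tag{13}$$

where $M$ depends only on $\varphi$ and $\psi$. Choose $\alpha_*$ so that $M\alpha_*(1+\max_S\|\omega\|)\le1/2$. Then $\sum\|p_j\|^2<\infty$, and the limits $\varphi_\infty,\psi_\infty$ exist. Put

$$E_j=\alpha\sum_{i\ge j}(\|p_i\|^2+\epsilon_i^2),\qquad \ell(z,\omega)=\varphi(z)-\varphi_\infty+\omega^\top(\psi(z)-\psi_\infty).$$

Summing (13) from $j$ to infinity, we find that at the points $[z_j,\omega_j]$

$$|\ell-E_j|\le E_j/2+O(\epsilon_j^2),\qquad \|\nabla\ell\|\le\|p_j\|+O(E_j).$$

These points lie in a compact set, and $\ell$ tends to zero along them. The Łojasiewicz inequality for the polynomial $\ell$ gives $\theta\in[1/2,1)$ such that $|\ell|^\theta=O(\|\nabla\ell\|)$ for large $j$. Hence $E_j^\theta=O(\|p_j\|+\epsilon_j+E_j)$. The last term can be dropped, because $E_j=o(E_j^\theta)$. By concavity, for large $j$ and some $c'>0$,

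$$E_j^{1-\theta}-E_{j+1}^{1-\theta}\ge(1-\theta)\alpha\,\frac{\|p_j\|^2+\epsilon_j^2}{E_j^\theta}\ge c'\|p_j\| .$$

Therefore $\sum\|p_j\|<\infty$, which proves the assertion for sequences.

For a curve put $\epsilon=e^{-ct/2}$ and $E(t)=\int_t^\infty(\|p\|^2+\epsilon^2)$. Now $\dot\varphi=-\|p\|^2+O(\epsilon^2)$ and $\dot\psi=O(\epsilon^2)$, so $\ell=E+O(\epsilon^2)$. As before, $E^\theta=O(\|p\|+\epsilon)$ and $-\frac d{dt}E^{1-\theta}\ge c'\|p\|$. Thus $\|p\|$ is integrable, and the curve converges to a zero of $p$. $\square$

We return to the functions $\varphi,\psi$ of Lemma 3.1.

**Lemma 3.3.** *Let $S$ be compact, with $\{0\}\times S\subset\Omega$ and $q\ne0$ on $S$. Suppose that a solution of (10) has $z(t)\in S$ for all large $t$, and that $Gz(t)$ decays exponentially. Then the corresponding trajectory of (3) selects a multiplier. The same is true for (11) if $\alpha<\alpha_*$.*

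*Proof.* By (12), $W=p+O(s+\|Gz\|)$. By Lemma 3.2, $z$ converges to a point $\bar z\in K\cap S$ with $W(0,\bar z)=0$. This means that

$$A\bar z+G^\top\tilde u_1+q_z^\top(\bar z)\tilde u_2=\sigma\bar z,\qquad \tilde u=\tilde u(0,\bar z). \tag{14}$$

By (9), $u(x)\to u_*=[0,\tilde u_2]$. The projection of (14) onto $K$ is $H(u_*)\bar z=\sigma\bar z$. It remains to take $z_*=s_0\bar z$. $\square$

We shall use the following known consequence of the center-stable manifold theorem ([18, Theorem III.7]; see [16] for the argument). Let $F$ be a smooth local diffeomorphism defined on an open set. Then the points whose orbits stay in this set and converge to a fixed point in it, at which the Jacobian has an eigenvalue of modulus greater than one, form a null set. The fixed points need not be isolated. We call this the *avoidance principle*. It applies to flows through the time-one map.

**Lemma 3.4.** *Suppose that (3) or (4) selects $u_*$, and that $H(u_*)$ has at least $k$ eigenvalues below $\sigma$, counted with multiplicity. Then $W_z$ has a negative eigenvalue at the limit $[0,\bar z]$ of the transformed process. For (3), the starting points with this property form a null set.*

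*Proof.* The subspace $T=\ker\psi_z(\bar z)$ has codimension $k$ in $K$. It does not contain $\bar z$, because $Q(\bar z)\neq0$. Suppose that the form $H(u_*)-\sigma I$ is nonnegative on $T$. Since $\bar z$ lies in its kernel, it is then nonnegative on $T+\mathbb R\bar z$, which has codimension $k-1$. This contradicts the assumption. Hence the form takes a negative value on $T$.

The limit is an equilibrium, so (14) holds. With the constant vector $\tilde u$ from (14) we can write $p=\pi[\psi_z](\varphi_z+\psi_z^\top\tilde u)$, and the second factor vanishes at $\bar z$. Also $W(0,\cdot)=p$ on $K$. Differentiating, we get

$$W_z(0,\bar z)y=\pi[\psi_z(\bar z)]\,(H(u_*)-\sigma I)y,\qquad y\in T.$$

Thus $T$ is invariant under $W_z$, which has a negative eigenvalue on it.

By the avoidance principle for (10), the pairs $[s_0,z_0]$, $s_0>0$, for which $x_0=s_0z_0$ has the stated property form a null set. By Fubini's theorem, so do the points $x_0$. $\square$

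The first convergence theorem does not require $\mathbf C_2$.

**Theorem 3.1.** *Let $\mathbf C_1$ hold, and let $d\in K$ satisfy $Q(d)\in B$. There are $\varepsilon,h_*>0$ such that, from every point of the open set*

$$X_\varepsilon(d)=\{sz:\ 0<s<\varepsilon,\ \|z-d\|<\varepsilon\},$$

*the trajectory of (3) and the iterations (4) with $0<h<h_*$ are well defined and each select a multiplier $u_*$. For (3), and for (4) with any such fixed $h$, the operator $H(u_*)$ has at most $k-1$ eigenvalues below $\tau/2$ for almost every $x_0\in X_\varepsilon(d)$.*

If $Q_z$ is onto at one point of $K$, then it is onto almost everywhere, and almost every $d\in K$ satisfies the hypothesis.

*Proof.* Put

$$S_\delta=\{z:\ \varphi(z)\le\varphi(d)+1,\ \ \|\psi(z)-\psi(d)\|\le\delta\}.$$

This set is compact. Otherwise, normalizing an unbounded sequence in it would give $w\in N$ with $\varphi(w)\le0$, contrary to $\mathbf C_1$. Since $Q(d)\in B$, we have $\{0\}\times S_0\subset\Omega$. Fix $0<\delta<\|Q(d)\|$ such that $[0,\delta]\times S_\delta\subset\Omega$.

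Consider (11) with $h\tau\le1$, so that $h\le\alpha\le2h$ and $\alpha\sigma\le1$. Take $\varepsilon<\delta$ small enough that $z_0\in S_\delta$. The constants below do not depend on $\varepsilon$, $h$ or the number of steps.

Suppose that $z_0,\dots,z_J\in S_\delta$. By (12), for $j\le J$,

$$\|Gz_{j+1}\|\le(1-h\sigma)\|Gz_j\|+Mhs_j .$$

For this $M$ put $\eta_j=\|Gz_j\|+(1+2M/\sigma)s_j$. Then $\eta_{j+1}\le(1-h\sigma/2)\eta_j$, and hence $\alpha\sum_{j\le J}\eta_j\le4\eta_0/\sigma=O(\varepsilon)$.

Moreover, $\|W(s_j,z_j)-p_j\|\le M\eta_j$. Therefore (13) holds with $M\alpha\eta_j$ as its last term. For small $h$, summation gives

$$\varphi(z_{J+1})+\frac\alpha2\sum_{j\le J}\|p_j\|^2\le\varphi(d)+M\varepsilon. \tag{15}$$

The point $z_{J+1}$ lies in a fixed bounded set, so (15) implies $\alpha\sum_{j\le J}\|p_j\|^2\le M$. Summing the estimates for $\psi$, we now obtain

$$\|\psi(z_{J+1})-\psi(d)\|\le M(h+\varepsilon). \tag{16}$$

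For small $h$ and $\varepsilon$, inequalities (15) and (16) give $z_{J+1}\in S_\delta$. By induction the sequence stays in $S_\delta$, and Lemma 3.3 applies.

For (10) the corresponding estimates are $\eta(t)\le\eta(0)e^{-\sigma t/2}$, $\dot\varphi\le M\eta$ and $\|\dot\psi\|\le M\eta$. They keep $z(t)$ in $S_\delta$, and Lemma 3.3 applies again.

For (3), the last assertion is Lemma 3.4. For (4), decrease $h_*$ so that $\alpha\|W_z\|<1$ on $[0,\delta]\times S_\delta$. The map (11) is then a local diffeomorphism near this set. A negative eigenvalue of $W_z$ gives an eigenvalue of its Jacobian greater than one. Lemma 3.4, the avoidance principle and Fubini's theorem complete the proof. $\square$

We next describe the trajectories that converge to $x_*$ from an arbitrary starting point. The hypothesis $g_2(x_0)\in B$ below excludes only a null set, because $g_2$ is a submersion at regular points.

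**Theorem 3.2.** *Let $\lambda_*>0$. Suppose that a trajectory of (3) converges to $x_*$ as $t\to\infty$, and that $b=g_2(x_0)\in B$.*

*(a) Under $\mathbf C_2$ the function $u(x(t))$ is bounded.*

*(b) If $\mathbf C_1$ holds and $u(x(t))$ is bounded, then the trajectory selects a multiplier.*

*(c) Let $\mathbf C_2$ hold, and let $\tau/2$ differ from the finitely many critical values of $R(w)=w^\top Aw$ on $N$. Then $u(x(t))$ converges to some $u_*\in U$. Either the trajectory selects $u_*$, or*

$$\frac{x(t)}{\|x(t)\|}\to w_*\in N,\qquad H(u_*)w_*=\lambda w_*,\qquad \frac{\ln\|x(t)\|}t\to-\lambda,\qquad \lambda_*\le\lambda<\frac\tau2 .$$

*Proof.* Put $s=e^{-\sigma t}$, $r=\|x\|$, $w=x/r$ and $\rho=s^2/r^2$. By (5),

$$\tilde g(r,w)=[\,r\rho\,g_1(x_0),\ \rho b\,].$$

Since $b\ne0$, the function $\rho$ is bounded, and

$$Gw=O(r),\qquad q(w)=\rho b+O(r). \tag{17}$$

Every limit point of $w$ therefore lies in $K$ and is mapped by $Q$ to a nonnegative multiple of $b$. Under $\mathbf C_2$ it follows that all limit points of $[r,w]$ lie in $\Omega$. Now (9) proves (a).

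Assume from now on that $u$ is bounded. The equation $(g_1)_xV=\tau g_1$ gives $u_1=O(r)$. Expanding $x^\top V=x^\top f_x+u^\top g_xx$ and using (17), we obtain

$$-\frac{\dot r}r=R(w)+O(r+\rho),\qquad \frac{\dot\rho}{2\rho}=R(w)-\sigma+O(r+\rho). \tag{18}$$

Suppose first that $\liminf\rho>0$. Then $z=x/s$ is bounded and $\tilde g(s,z)=[sg_1(x_0),b]$. Hence $Gz=O(s)$, and all limit points of $z$ lie in $Q^{-1}(b)$. Lemma 3.3, applied to a small compact neighborhood of the limit set, shows that the trajectory selects a multiplier.

Suppose now that $\liminf\rho=0$. For large $i$ let $t_i$ be the first time at which $\rho=1/i$. Then $t_i\to\infty$ and $\dot\rho(t_i)\le0$, so

$$R(w(t_i))\le\sigma+o(1). \tag{19}$$

The limit points of $w(t_i)$ lie in $N$, whence $\lambda_*\le\sigma$. Condition $\mathbf C_1$ excludes this case, and (b) follows.

It remains to treat the second case under the hypotheses of (c). Put $\varphi^\circ=R/2$ and $\psi^\circ(w)=[\psi(w),\|w\|^2/2]$, and let $p^\circ$ be the corresponding projected gradient. At $w\in N$ we have $\psi(w)=0$ and $\psi_z(w)w=0$. By $\mathbf C_2$, the Jacobian of $\psi^\circ$ has full rank there, and

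$$(I-ww^\top)\tilde V(0,w)=p^\circ(w).$$

In particular, $N$ is a compact algebraic manifold, so $R$ has finitely many critical values on it. For small $r+\rho$, full rank and (17) give $\operatorname{dist}(w,N)=O(r+\rho)$. Since $\dot w=-(I-ww^\top)\tilde V(r,w)$, it follows that

$$\dot w=-p^\circ(w)+O(r+\rho),\qquad \dot R=-2\|p^\circ(w)\|^2+O(r+\rho). \tag{20}$$

As $\sigma$ is not a critical value, there are $\kappa,c,\delta>0$ such that, for large $t$ and $\rho\le\delta$,

$$|R-\sigma|\le\kappa\ \Rightarrow\ \dot R\le-c,\qquad\quad R\le\sigma-\kappa\ \Rightarrow\ \dot\rho\le-\kappa\rho .$$

The ratio $\dot\rho/\rho$ is bounded. Hence, for large $i$, we have $\rho\le\delta$ on $[t_i,t_i+2\kappa/c]$. By (19) and the first implication, $R\le\sigma-\kappa$ at some time in this interval. From that time on, the two implications preserve both $\rho\le\delta$ and $R\le\sigma-\kappa$.

Thus $\rho$ decays exponentially. So does $r$, by (18) and $\liminf R\ge\lambda_*>0$. Lemma 3.2, applied to (20), gives $w\to w_*\in N$ with $p^\circ(w_*)=0$. Hence $\tilde V(0,w_*)=\lambda w_*$, where $\lambda=R(w_*)$. The assertions follow from (9), (18) and projection onto $K$. $\square$

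## 4 PROBLEMS WITH RANK DEFICIENCY ONE

*Proof of Theorem 2.1.* By the Morse lemma with parameters there are coordinates $[a,y]$, defined on a product of balls around the origin, in which

$$g_1=a,\qquad g_2=\Delta(a)+\tfrac12y^\top\Sigma y .$$

Here $\Delta(0)=0$, $\Delta_a(0)=0$, and $\Sigma$ is diagonal with entries $\pm1$ of both signs. The nonregular points are those with $y=0$.

Let $x_0$ be regular. Put $a_0=g_1(x_0)$, $b=g_2(x_0)$ and $\mu=e^{-\tau t}$. Discarding a null set, we assume $b\ne0$. While the trajectory stays in the chart, (5) gives

$$a=\mu a_0,\qquad \tfrac12y^\top\Sigma y=\beta(\mu):=\mu b-\Delta(\mu a_0).$$

On $[0,1]$ we have $|\beta|+|\beta''|\le M\|x_0\|^2$. In the first three steps the constants do not depend on $x_0$.

*Step 1: the trajectory stays near $x_*$.* The vector $g_x^+g$ is the shortest solution $\zeta$ of $g_x\zeta=g$. In the new coordinates one solution is $[\,a,\ \mu\beta'(\mu)\Sigma y/\|y\|^2\,]$. Since $\|y\|^2\ge2|\beta|$,

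$$\int\tau\|g_x^+g\|\,dt\le M\|a_0\|+M\int_{\{\beta'\ne0\}}|\beta'|\,|\beta|^{-1/2}\,d\mu .$$

We estimate the last integral in the spirit of [4]. Let $\mathcal I$ be a component of $\{\mu\in[0,1]:\beta'(\mu)\ne0\}$. The function $\beta$ is monotone on $\mathcal I$, so the integral over $\mathcal I$ is at most $4(\operatorname{osc}_{\mathcal I}\beta)^{1/2}$. Either $\mathcal I=[0,1]$, or $\beta'$ vanishes at an endpoint of $\mathcal I$. In both cases $\operatorname{osc}_{\mathcal I}\beta\le M\|x_0\|^2|\mathcal I|^2$. Summing over the components, we get

$$\int\tau\|g_x^+g\|\,dt\le M\|x_0\|. \tag{21}$$

By (2), $\dot f\le M\|x\|\,\tau\|g_x^+g\|$. Let $\bar r$ be the maximum of $\|x\|$ on $[0,t]$. From (5), (7) and (21),

$$c\,\bar r^2\le M\|x_0\|^2+M\bar r\,\|x_0\| .$$

Thus $\bar r\le M\|x_0\|$. For small $x_0$, the trajectory stays in a compact part of the chart as long as it exists.

*Step 2: almost every trajectory exists for all $t\ge0$.* Suppose that a trajectory ends at a finite time. By (2) and (21) it has finite length, so it converges to a point $\bar x$ with $y=0$. At this point $\beta(\bar\mu)=0$, where $\bar\mu>0$.

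If also $\beta'(\bar\mu)=0$, then $b$ is a critical value of $\mu\mapsto\Delta(\mu a_0)/\mu$. By the theorems of Sard and Fubini, this happens only for a null set of pairs $[a_0,b]=g(x_0)$, and hence for a null set of regular $x_0$. We may therefore assume $\beta'(\bar\mu)\ne0$.

Let $V_1$ be the field (2) for the problem with the constraints $g_1$ alone. It is smooth in the chart. Let $\nu=\pi[(g_1)_x](g_2)_x^\top$ be the gradient of $g_2$ along the level manifolds of $g_1$. Then

$$V=V_1+u_2\nu,\qquad u_2=\chi/\|\nu\|^2,\qquad \chi=\tau g_2-(g_2)_xV_1. \tag{22}$$

After a change of time, our trajectory is an orbit of the smooth field $-\|\nu\|^2V_1-\chi\nu$ converging to its equilibrium $\bar x$. The Jacobian of this field at $\bar x$ is $-\chi(\bar x)\nu_x(\bar x)$, and

$$\chi(\bar x)=\tau(g_2-\Delta_aa)=\tau\bar\mu\beta'(\bar\mu)\ne0 .$$

On the tangent space of the level manifold of $g_1$, the operator $\nu_x(\bar x)$ is the Hessian of $g_2$ along that manifold. This Hessian is indefinite, so the Jacobian has a positive eigenvalue. By the avoidance principle, such $x_0$ form a null set.

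*Step 3: the remaining trajectories converge.* We have $\|x\|^2\ge c|b|\mu$ and $\|a\|=\mu\|a_0\|$. Hence $\|a\|/\|x\|\to0$, and $\|\nu\|\ge c\|x\|$ for large $t$. Since $V_1=O(\|x\|)$, formula (22) gives $|u_2|\le M$, and then $\|u_1\|\le M\|x\|$. Consequently

$$x^\top V=2f(x)+O(\|x\|^3+\|g(x)\|).$$

If the neighborhood is small enough, Step 1 and (7) yield

$$\frac d{dt}\|x\|^2\le-c\|x\|^2+Me^{-\tau t}$$

for large $t$. Thus $x(t)\to0$, and (a) is proved.

*Step 4: the multiplier.* Nondegeneracy of $Q$ implies $\mathbf C_2$ and $B=\mathbb R\setminus\{0\}$. Under $\mathbf C_1$, Theorem 3.2 shows that the trajectory selects some $u_*$. By Lemma 3.4 with $k=1$, for almost every $x_0$ no eigenvalue of $H(u_*)$ lies below $\sigma$. Lemma 2.1 now applies. The minimizer is unique because $L(x_0,\cdot)$ is a nonconstant affine function on the line $U$. This proves (b).

*Step 5: the iterations.* Apply Theorem 3.1 with $d=z_*$. For any $\varepsilon>0$ the trajectory enters the open set $X_\varepsilon(d)$. Euler's method converges on finite time intervals, so for small $h$ the iterates enter this set too. They then select a multiplier $u'$.

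Let $z'$ be the limit of (11). By (6) and (8),

$$\varphi(z')+u_2'Q(z')=0,\qquad \varphi(d)+u_{*2}Q(d)=0 .$$

Using $H(u_*)\succeq\sigma I$, (15) and (16), we obtain

$$0\le(u_{*2}-u_2')\,Q(z')=\varphi(z')+u_{*2}Q(z')\le M(h+\varepsilon).$$

Since $Q(z')$ is close to $Q(d)\neq0$, the multiplier $u'$ is close to $u_*$. Both are roots of $\det(H(u)-\sigma I)$. This is a nonzero polynomial in $u_2$, because $Q$ is nondegenerate. Choosing first $\varepsilon$ and then $h$ small, we get $u'=u_*$. $\square$

## 5 SPACE DILATION

For $k\ge2$, eigenvalues below $\tau/2$ do occur. Take $n=m=2$, $f=x^1x^2$ and $g=\frac12[(x^1)^2,(x^2)^2]$. Then $x(t)=e^{-\sigma t}x_0$, and the eigenvalues of $H(u_*)$ are

$$\sigma\qquad\text{and}\qquad\sigma-x_0^1/x_0^2-x_0^2/x_0^1 .$$

If $\sigma<2$, the second is negative for all $x_0>0$, although $U_\sigma$ is nonempty.

We remove such eigenvalues by forcing them to have multiplicity at least $k$. Take $l\ge k+1$ copies $x_{(1)},\dots,x_{(l)}$ of the variable $x$. The choice $l=m+1$ requires no knowledge of $k$. Fix $\gamma\ge0$ and consider the problem

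$$\text{minimize }\sum_{i=1}^l\Big[f(x_{(i)})+\frac\gamma2\|g(x_{(i)})\|^2\Big]\ \text{ subject to }\ \sum_{i=1}^lg(x_{(i)})=0. \tag{23}$$

For this problem method (3) reads

$$\frac{dx_{(i)}}{dt}=-L_x\big(x_{(i)},\,u+\gamma g(x_{(i)})\big),\qquad \frac d{dt}\sum_ig(x_{(i)})=-\tau\sum_ig(x_{(i)}). \tag{24}$$

It uses only first derivatives, and $u$ is still found from one linear system of order $m$. Denote

$$H_\gamma(u)=L_{xx}(x_*,u)+\gamma g_x^\top(x_*)g_x(x_*),\qquad Z=\Big\{d\in(\mathbb R^n)^l:\ \sum_id_{(i)}=0\Big\}.$$

$\mathbf C_3$. *There is no $v\ne0$ for which both the gradient and the Hessian of $v^\top g$ vanish at $x_*$.*

**Theorem 5.1.** *Let $\mathbf C_3$ hold, and let $H_\gamma(\bar u)\succ\frac\tau2I$ for some $\bar u\in U$. For almost every $d\in Z$ there are $\varepsilon,h_*>0$ with the following property. Consider method (24), or its Euler discretization with a fixed step $0<h<h_*$. From almost every starting point in $X_\varepsilon(d)\subset(\mathbb R^n)^l$, all copies converge linearly to $x_*$, and the multipliers converge to some $u_*\in U$ with*

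$$\lambda_{\min}(H_\gamma(u_*))=\tau/2,\qquad\text{and hence}\qquad H(u_*)\succeq\frac\tau2I .$$

*For the continuous method, $u_*$ solves the semidefinite program*

$$\text{minimize }\ u^\top\sum_ig(x_{(i)}(0))\ \text{ subject to }\ u\in U,\ \ H_\gamma(u)\succeq\frac\tau2I .$$

If $H(\bar u)\succ0$ for some $\bar u\in U$, then by Finsler's lemma the hypothesis on $H_\gamma$ holds for large $\gamma$ and small $\tau$.

*Proof.* We mark the objects belonging to Problem (23) at $[x_*,\dots,x_*]$ by a hat. This problem has the same multiplier set $U$ and the same rank deficiency $k$. The Hessian of its Lagrangian consists of $l$ diagonal blocks $H_\gamma(u)$. Hence $\hat\lambda_*\ge\lambda_{\min}(H_\gamma(\bar u))>\sigma$, and $\mathbf C_1$ holds.

We have $Z\subset\hat K$. An orthogonal transformation in the index $i$ identifies $Z$ with $(\mathbb R^n)^{l-1}$. It turns $\hat Q|_Z$ into $\sum_{i=1}^{l-1}q(e_i)$, where $e_i\in\mathbb R^n$.

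Let $P(v)$ be the Hessian of $v^\top q$. The derivative of this sum is onto if and only if the equations $P(v)e_i=0$, $1\le i\le l-1$, imply $v=0$. By $\mathbf C_3$, $P(v)\ne0$ for $v\ne0$. We can therefore choose the $e_i$ successively so that each lowers the dimension of the solution space until it is zero. At most $k\le l-1$ vectors are needed.

The polynomial map $\hat Q|_Z$ is thus a submersion at one point, and hence almost everywhere. Since $\hat B$ has full measure, $\hat Q(d)\in\hat B$ for almost every $d\in Z$.

Now apply Theorem 3.1. For almost every starting point, the selected multiplier gives at most $k-1$ eigenvalues of $\hat H(u_*)$ below $\sigma$. The subspace $Z$ is invariant under $\hat H(u)$, and on it $\hat H(u)$ is the direct sum of $l-1\ge k$ copies of $H_\gamma(u)$. It follows that $H_\gamma(u_*)\succeq\sigma I$. Since $\sigma$ is an eigenvalue of $\hat H(u_*)$, we get $\lambda_{\min}(H_\gamma(u_*))=\sigma$.

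The same decomposition shows that $\hat H(u)\succeq\sigma I$ if and only if $H_\gamma(u)\succeq\sigma I$. The last assertion is therefore Lemma 2.1. $\square$

The subspace $K$ need not be known in order to start in $X_\varepsilon(d)$. For fixed $0<s<\varepsilon$, the copies $x_{(i)}=\bar x+sd_{(i)}$ form a point of this set whenever $\|\bar x-x_*\|<s\varepsilon/\sqrt l$. A small random perturbation with a density then avoids the exceptional set with probability one.

## 6 BARRIER-PROJECTION METHOD

Add the constraint $x\ge0$ to Problem (1), and let $D(x)$ be the diagonal matrix formed from $x$. We no longer place $x_*$ at the origin. As in [5], applying (3) after the transformation $x^i=(y^i)^2/4$ gives

$$\frac{dx}{dt}=-D(x)L_x(x,u(x)),\qquad g_xD(x)L_x=\tau g,\qquad x_0>0. \tag{25}$$

Let $x_*$ be feasible, and put $I_0=\{i:x_*^i=0\}$ and $J=D^{1/2}(x_*)$. For the transformed problem at $y_*=2\sqrt{x_*}$,

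$$U=\{u:\ L_{x^i}(x_*,u)=0\text{ for }i\notin I_0\},\qquad k=m-\operatorname{rank}g_x(x_*)J .$$

The Hessian of its Lagrangian is $JL_{xx}J+\frac12D(L_x)$. Hence $H(u)$ is the direct sum of a block $H_+(u)$ for the positive coordinates and the numbers $\frac12L_{x^i}(x_*,u)$, $i\in I_0$. The inequality $H(\bar u)\succ0$ is equivalent to the strict complementarity and second-order conditions of [5, Theorem 3.2]. We now drop the constraint qualification of that theorem.

**Theorem 6.1.** *Let $k\ge1$, and let $H(\bar u)\succ\frac\tau2I$ for some $\bar u\in U$. For all $x_0>0$ outside a null set the following holds. If the trajectory of (25) converges to $x_*$ as $t\to\infty$ and $u(x(t))$ is bounded, then $u(x(t))\to u_*\in U$, the number $\tau/2$ is an eigenvalue of $H(u_*)$, and*

$$L_{x^i}(x_*,u_*)\ge\tau,\qquad i\in I_0. \tag{26}$$

*If $g$ is affine, then boundedness is automatic and $u_*$ solves the linear program*

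$$\text{minimize }\ u^\top g(x_0)\ \text{ subject to }\ u\in U,\ \ L_{x^i}(x_*,u)\ge\tau\ \ (i\in I_0). \tag{27}$$

*Proof.* By (25), the coordinates of $x(t)$ remain positive. Theorem 3.2(b), applied to $y(t)=2\sqrt{x(t)}$, gives the limit $u_*$ and the eigenvalue. It also gives $x^i(t)=O(e^{-\tau t})$ for $i\in I_0$. Since $\frac d{dt}\ln x^i\to-L_{x^i}(x_*,u_*)$, inequality (26) follows.

If $g$ is affine, then $g(x)=g_x(x-x_*)$ and

$$u(x)=\big(g_xD(x)g_x^\top\big)^{-1}g_xD(x)\,\big[\tau D^{-1}(x)(x-x_*)-f_x\big].$$

The vector in square brackets is bounded for positive $x$ near $x_*$. For a fixed matrix $g_x$ of full row rank, the matrix in front of it is bounded uniformly over all positive diagonal $D$ [19]. Hence $u$ is bounded.

In this case $H_+$ does not depend on $u$, so $H_+\succ\sigma I$. Therefore $U_\sigma$ is the feasible set of (27), and it contains $u_*$ by (26). Lemma 2.1 completes the proof. $\square$

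In [21], a strictly complementary multiplier for a degenerate problem is estimated by solving an auxiliary linear program. The trajectories of Theorem 6.1 produce such a multiplier with no auxiliary problem.

## 7 CONCLUSION

At a regular solution, $\tau$ affects the speed of the stable method but not its limit multiplier. At a singular solution, under the hypotheses above, it prescribes an eigenvalue of the reduced Hessian at that multiplier. In the settings of Theorems 2.1 and 5.1 the limit satisfies the second-order sufficient condition with margin $\tau/2$. The method then supplies the primal-dual starting point required by the fast local methods of [10, 13].

For $k\ge2$ we have proved attraction only from cones, not from almost all of a neighborhood. Long steps, the exceptional values of $\tau$ in Theorem 3.2(c), and the Euler discretization of (25) in the original variables are not covered by our results.

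## REFERENCES

1. P.-A. Absil, R. Mahony, B. Andrews, (2005). Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16**, 531–547.

2. E.R. Avakov, (1985). Extremum conditions for smooth problems with equality-type constraints, *U.S.S.R. Comput. Maths. Math. Phys.*, **25**(3), 24–32.

3. S. Burer, R.D.C. Monteiro, (2005). Local minima and convergence in low-rank semidefinite programming, *Math. Programming*, **103**, 427–444.

4. F. Colombini, E. Jannelli, S. Spagnolo, (1983). Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time, *Ann. Scuola Norm. Sup. Pisa*, **10**, 291–312.

5. Yu.G. Evtushenko, V.G. Zhadan, (1994). Stable barrier-projection and barrier-Newton methods in nonlinear programming, *Optimization Methods and Software*, **3**, 237–256.

6. F. Feppon, G. Allaire, C. Dapogny, (2020). Null space gradient flows for constrained optimization with applications to shape optimization, *ESAIM Control Optim. Calc. Var.*, **26**, 90.

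7. F. Goyens, F. Feppon, (2026). The Riemannian landing method: from projected gradient flows to SQP, arXiv:2603.24309.

8. A. Griewank, (1980). Starlike domains of convergence for Newton's method at singularities, *Numer. Math.*, **35**, 95–111.

9. S.-Z. Huang, P. Takáč, (2001). Convergence in gradient-like systems which are asymptotically autonomous and analytic, *Nonlinear Analysis*, **46**, 675–698.

10. A.F. Izmailov, A.S. Kurennoy, M.V. Solodov, (2015). Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption, *Comput. Optim. Appl.*, **60**, 111–140.

11. A.F. Izmailov, A.S. Kurennoy, M.V. Solodov, (2018). Critical solutions of nonlinear equations: local attraction for Newton-type methods, *Math. Programming*, **167**, 355–379.

12. A.F. Izmailov, M.V. Solodov, (2011). On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers, *Math. Programming*, **126**, 231–257.

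13. A.F. Izmailov, M.V. Solodov, (2012). Stabilized SQP revisited, *Math. Programming*, **133**, 93–120.

14. A.F. Izmailov, M.V. Solodov, (2015). Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it, *TOP*, **23**, 1–26.

15. A.F. Izmailov, E.I. Uskov, (2015). Attraction of Newton method to critical Lagrange multipliers: fully quadratic case, *Math. Programming*, **152**, 33–73.

16. J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, (2019). First-order methods almost always avoid strict saddle points, *Math. Programming*, **176**, 311–337.

17. S. Schechtman, D. Tiapkin, M. Muehlebach, É. Moulines, (2023). Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold, arXiv:2303.09261.

18. M. Shub, (1987). *Global Stability of Dynamical Systems*, Springer-Verlag, New York.

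19. G.W. Stewart, (1989). On scaled projections and pseudoinverses, *Linear Algebra and its Applications*, **112**, 189–193.

20. K. Tanabe, (1980). A geometric method in nonlinear programming, *Journal of Optimization Theory and Applications*, **30**, 181–210.

21. S.J. Wright, (2003). Constraint identification and algorithm stabilization for degenerate nonlinear programs, *Math. Programming*, **95**, 137–160.
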